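\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Scal{{\mathcal S}}
\def\Acal{{\mathcal A}}
\def\Ccal{{\mathcal C}}
\def\Dcal{{\mathcal D}}
\def\Kcal{{\mathcal K}}
\def\Qcal{{\mathcal Q}}
\def\Ucal{{\mathcal U}}
\def\hpi{{\widehat\pi}}
\newcommand{\lab}[1]{\mathsf{#1}}
\DeclareMathOperator{\SubOpt}{SubOpt}

\title{Reinforcement Learning with Human Feedback:\\ The Exact Exponential Price of Learning from Dynamic Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
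\maketitle

\begin{abstract}
We study offline policy learning in a linear MDP when rewards are hidden and the data are the choices of a human who follows a dynamic discrete choice model. With $n$ trajectories, $A$ actions, dimension $d$ and horizon $H$, Li, Yang and Wang (2023) obtained suboptimality $\widetilde O(Ad^{3/2}H^2e^H/\sqrt n)$ under single-policy feature coverage, and asked whether the factor $Ae^H$ can be reduced. Under the same conditions we obtain $\widetilde O(\sqrt{Ade^H/n})$. We then determine the minimax rate for $A\ge3$ and large $n$. Up to logarithms and powers of $H$, it is
\[
\sqrt{Ad\,\big(e^{\rho B}+(1-\gamma)^2e^{B}\big)/n},\qquad B=\textstyle\sum_{j<H}\gamma^j,\qquad \rho=\min\big\{1,W\big((A-1)/e\big)\big\},
\]
where $\gamma$ is the human's discount factor and $W$ is the Lambert function. In particular, for $\gamma=1$ the sample complexity grows as $e^{\rho H}$. The exponent $\rho$ is about $0.463$ with three actions and first equals $1$ with nine. The upper bound is attained by a pessimistic actor-critic method with a convex critic. The lower bound holds for every algorithm, even when the transitions are known.
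\end{abstract}

\section{Introduction}
\textit{Reinforcement Learning with Human Feedback} (RLHF) replaces the numerical reward signal by human judgments. In the offline problem considered here, the learner sees the states a person visited and the actions that person chose. From this record it must produce a nearly optimal policy, which may be much better than the person's own.

The \textit{Dynamic Discrete Choice} (DDC) model \citep{rust1987,hotz1993} describes such a person as forward-looking but noisy: each action is chosen with probability proportional to the exponential of its value. \citet{li2023} combined this model with pessimistic offline RL. In a linear MDP whose optimal policy is covered by the data, their algorithm DCPPO satisfies
\begin{equation}\label{eq:old}
\SubOpt\lesssim A\,d^{3/2}H^2e^H\sqrt{\log(dHn/\delta)/n}
\end{equation}
with probability $1-\delta$. The factor $Ae^H$ comes from their reward estimate, and they left its improvement open.

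Three obstacles stand in the way of a sharp answer. (i) The level of the human's values is identified only through a reference action, which may be chosen exponentially rarely. (ii) A good policy does not require an accurate reward, so hardness of reward estimation says little about policy learning. (iii) The rewards determine the behavior policy, so a lower bound cannot choose the data distribution freely. This leads to our question:
\begin{center}
\textit{How many human trajectories are necessary and sufficient to learn a near-optimal policy\\ under single-policy coverage?}
\end{center}

\paragraph{Our Results.}
Let $\gamma\in[0,1]$ be the human's discount factor, and let $\rho_0=W((A-1)/e)$ be the positive root of $\rho_0e^{\rho_0}=(A-1)/e$. Define
\begin{equation}\label{eq:K}
B=1+\gamma+\dots+\gamma^{H-1},\qquad \rho=\min\{1,\rho_0\},\qquad \Kcal=A\big(e^{\rho B}+(1-\gamma)^2e^B\big).
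\end{equation}
Write $C$ for the coverage coefficient. We introduce the \underline{D}ynamic-\underline{C}hoice \underline{P}essimistic \underline{A}ctor-\underline{C}ritic (DCPAC) and prove three results.
(i) In reward estimation, the factor $Ae^H$ can be replaced by $\sqrt{Ae^B}$ and by nothing of smaller order (Theorems \ref{thm:reward} and \ref{thm:lower}).
(ii) DCPAC has suboptimality $\widetilde O(H^3\sqrt{Cd\Kcal/n})$. It also has suboptimality $\widetilde O(\sqrt{CdAe^H/n})$, which improves \eqref{eq:old} by a factor $dH^2\sqrt{Ae^H}$ up to logarithms (Theorem \ref{thm:upper}).
(iii) For large $n$, and for $C$ between an absolute constant and order $e^{\rho B/2}$, every algorithm has worst-case suboptimality $\Omega(H^{-1}\sqrt{Cd\Kcal/n})$ (Theorem \ref{thm:lower}).

Thus an exponential factor is unavoidable, and \eqref{eq:K} gives its exact form. To our knowledge, \eqref{eq:old} was the best previous guarantee under these assumptions, and no exponential lower bound was known for them.

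\subsection{Related Work}
\paragraph{Reinforcement Learning with Human Feedback.}
The closest work is \citet{li2023}, from which we take the model, the coverage condition and the reward estimator. \citet{zhu2023} and \citet{zhan2023} analyze pessimistic maximum likelihood for comparison data, with bounds that involve the inverse slope of the link function. For pairwise comparisons with reward range $B$, \citet{zhao2024} bound the squared reward error with a factor $e^B$, which parallels our first step. \citet{ren2026} study offline RL from trajectory-level supervision. In these works feedback is attached to items drawn from a separate sampling distribution. Here the choices are the feedback, and they also generate the data distribution.

\paragraph{Dynamic Discrete Choice Model.}
Recovering values from choice probabilities goes back to \citet{hotz1993}. For the entropy-regularized form of the model, \citet{kang2025} give a convergent risk minimization method. \citet{vdl2025} give finite-sample reward bounds in terms of density ratios and the inverse square root of the smallest choice probability. They also show that policies can be compared without normalizing the reward when the discount factor is held fixed. That observation is a form of potential-based shaping \citep{ng1999}, and it underlies our identity \eqref{eq:shaping}. \citet{schlag2026} prove fast rates and a local minimax bound for parameter error in the Hessian norm. These results do not determine the suboptimality attainable under feature coverage. The Lambert function enters our rate through a maximization that is familiar from logit pricing \citep{lihuh2011}.

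\paragraph{Offline Reinforcement Learning and Pessimism.}
With observed rewards, pessimistic value iteration has polynomial sample complexity under single-policy coverage \citep{jin2021}. \citet{xie2021} and \citet{zanette2021} impose pessimism only at the initial state, which saves dimension factors over pointwise penalties. Our planning step adapts the actor-critic scheme of \citet{zanette2021} and its value decomposition. Pessimism relative to a baseline is also an existing idea \citep{cheng2022,zhu2023,zhan2023}. Our main additions are a sharp bound on how rarely the human can take an optimal action (Lemma \ref{lem:rare}), its use under feature coverage, and the lower bound construction.

\subsection{Notations and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, while $\widetilde O$ also hides logarithms. We fix $\delta\in(0,1/2]$ and put $\iota=\log(dHnA/\delta)$.

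The MDP has state space $\Scal$, an action set $\Acal$ of size $A\ge2$, kernels $P_h$, rewards $r_h\in[0,1]$ for $h\in[H]$, and a fixed initial state $s_1$. We let $\P_hV(s,a)=\E[V(s_{h+1})\mid s_h=s,a_h=a]$. The undiscounted value functions of a policy $\pi$ are $V_h^\pi,Q_h^\pi$, and the optimal ones are $V_h^*,Q_h^*$. All values vanish at step $H+1$. We measure performance by $\SubOpt(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. Given features $\phi:\Scal\times\Acal\to\R^d$, we write $\phi(s,\pi_h)=\sum_a\pi_h(a\mid s)\phi(s,a)$ and $\pi_\theta(a\mid s)\propto\exp(\phi(s,a)\cdot\theta)$.

\section{Problem Formulation}
We use the model of \citet{li2023}. The human's policy $\pi_b$ and values $Q_h^b,V_h^b$ are defined backward in $h$ by
\begin{equation}\label{eq:ddc}
Q_h^b=r_h+\gamma\P_hV_{h+1}^b,\qquad
\pi_{b,h}(a\mid s)=\frac{e^{Q_h^b(s,a)}}{\sum_{a'}e^{Q_h^b(s,a')}},\qquad
V_h^b(s)=\langle\pi_{b,h}(\cdot\mid s),Q_h^b(s,\cdot)\rangle.
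\end{equation}
Hence $0\le Q_h^b\le B_h$, where $B_h=1+\gamma+\dots+\gamma^{H-h}$ and $B_1=B$. We set $\kappa_h=Ae^{B_h}$.

The learner knows $\gamma$ and $\phi$. It receives a dataset $\Dcal=\{(s_h^i,a_h^i)\}_{i\in[n],h\in[H]}$ of $n$ independent trajectories of $\pi_b$, without rewards. We write $\E_b$ for expectation under $\pi_b$, and
\[
\phi_h^i=\phi(s_h^i,a_h^i),\qquad \Lambda_h=I+\sum_{i=1}^n\phi_h^i(\phi_h^i)^\top .
\]
To allow an episode to end early, $\Scal$ contains an absorbing state $\partial$ with $\phi(\partial,\cdot)=0$. This state need not be reachable.

\section{Reward Learning from Human Dynamic Choices}
This section estimates the human's values and rewards under two assumptions.

\begin{assumption}[\textbf{Linear MDP}]\label{ass:linear}
We have $\|\phi(s,a)\|_2\le1$ and $r_h=\phi\cdot w_h$ with $\|w_h\|_2\le\sqrt d$. For each $h<H$ and measurable $V:\Scal\to[0,1]$ with $V(\partial)=0$, there is a vector $u$ with $\P_hV=\phi\cdot u$ and $\|u\|_2\le2\sqrt d$.
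\end{assumption}

\begin{assumption}[\textbf{Model Identification}]\label{ass:anchor}
A known action $a_0$ satisfies $Q_h^b(s,a_0)=0$ for all $s$ and $h$.
\end{assumption}

Both follow from the conditions of \citet{li2023}, with one point needing care. That paper asks for $\phi(s,a_0)=0$ and also for linearity of $\P_hV$ when $V$ is a positive constant, and these two requests conflict. One can either let $a_0$ end the episode or keep only $Q_h^b(s,a_0)=0$. Our upper bounds cover both readings. Our hard instances use the first, so they satisfy $\phi(s,a_0)=0$.

Let $R=2H\sqrt d$, and define the compact convex sets
\[
\Qcal=\{q:\|q\|_2\le R,\ 0\le\phi\cdot q\le H\},\qquad
\Theta_h=\{\theta\in\Qcal:\phi\cdot\theta\le B_h,\ \phi(\cdot,a_0)\cdot\theta=0\},
\]
where the constraints hold at all states and actions. By the assumptions, $Q_h^b=\phi\cdot\theta_h^b$ for some $\theta_h^b\in\Theta_h$. Likewise every Markov policy $\pi$ has $Q_h^\pi=\phi\cdot q_h^\pi$ for some $q_h^\pi\in\Qcal$.

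\begin{algorithm}[H]
\caption{DCPAC: Learning Values and Rewards}\label{alg:mle}
\begin{algorithmic}[1]
\REQUIRE Dataset $\Dcal$ and $\alpha=2d\log(1+2Rn)+2\log(4H/\delta)+6$. Set $\widehat V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE Let $\widehat\theta_h$ maximize $L_h(\theta)=\sum_i\log\pi_\theta(a_h^i\mid s_h^i)$ over $\Theta_h$.
\STATE Set $\hpi_h=\pi_{\widehat\theta_h}$ and $\Ccal_h=\{\theta\in\Theta_h:L_h(\theta)\ge L_h(\widehat\theta_h)-\alpha\}$.
\STATE Set $\widehat V_h(s)=\phi(s,\hpi_h)\cdot\widehat\theta_h$ and $\widehat w_h=\Lambda_h^{-1}\sum_i\phi_h^i\big(\phi_h^i\cdot\widehat\theta_h-\gamma\widehat V_{h+1}(s_{h+1}^i)\big)$.
\ENDFOR
\STATE \textbf{Output:} $\hpi_h$, $\Ccal_h$ and $\widehat r_h=\phi\cdot\widehat w_h$ for $h\in[H]$.
\end{algorithmic}
\end{algorithm}

\subsection{First Step: Confidence Sets for the Human's Values}
Define the Hellinger distance $D_{h,\theta}(s)=\|\sqrt{\pi_\theta(\cdot\mid s)}-\sqrt{\pi_{b,h}(\cdot\mid s)}\|_2$. Note that $\alpha=O(d\iota)$.

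\begin{theorem}[\textbf{Policy and Value Recovery}]\label{thm:mle}
Under Assumptions \ref{ass:linear} and \ref{ass:anchor}, the following holds with probability at least $1-\delta/2$. For every $h$ we have $\theta_h^b\in\Ccal_h$, and every $\theta\in\Ccal_h$ satisfies
\[
\sum_{i=1}^nD_{h,\theta}(s_h^i)^2\le2\alpha,\qquad
\E_b\big[D_{h,\theta}(s_h)^2\big]\le\frac{2\alpha}{n},\qquad
\E_b\Big[\big(\phi(s_h,a_h)\cdot(\theta-\theta_h^b)\big)^2\Big]\lesssim\frac{\kappa_h\alpha}{n}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:mle}.
\end{proof}

The proof splits the value error into an error in the log choice probabilities and a shift common to all actions. Only the shift costs an exponential factor on the data distribution.

\subsection{Second Step: Recovering the Reward}
\begin{theorem}[\textbf{Reward Estimation}]\label{thm:reward}
Under Assumptions \ref{ass:linear} and \ref{ass:anchor}, with probability at least $1-\delta$, for all $h,s,a$,
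\[
|\widehat r_h(s,a)-r_h(s,a)|\lesssim\sqrt{Ae^Bd\iota}\;\|\phi(s,a)\|_{\Lambda_h^{-1}}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:reward}.
\end{proof}

The corresponding multiplier in \citet{li2023} is $\widetilde O(AHe^Hd)$. Theorem \ref{thm:lower} shows that $\sqrt{Ae^B}$ is necessary. Policy learning can nevertheless be exponentially easier than reward estimation, so the next section does not plan with $\widehat r$.

\section{Policy Learning from Dynamic Choices via Pessimistic Actor-Critic}
Let $g_h(s,a)=Q_h^b(s,a)-\gamma V_h^b(s)$. Summing $r_h=Q_h^b-\gamma\P_hV_{h+1}^b$ along a trajectory gives
\begin{equation}\label{eq:shaping}
V_1^\pi(s_1)-\gamma V_1^b(s_1)=\sum_{h=1}^H\E_\pi[g_h(s_h,a_h)].
\end{equation}
The subtracted term does not depend on $\pi$. Moreover, a common shift of $Q_h^b(s,\cdot)$ enters $g_h$ only with weight $1-\gamma$. We therefore apply pessimism to the left side of \eqref{eq:shaping}.

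The critic is based on the identity $Q_h^\pi-Q_h^b=\P_h(V_{h+1}^\pi-\gamma V_{h+1}^b)$. Given $\pi$ and parameters $(\theta_h,q_h)_{h\in[H]}$, put
\[
U_h(s)=\phi(s,\pi_h)\cdot q_h-\gamma\,\phi(s,\hpi_h)\cdot\theta_h,\qquad U_{H+1}=0 .
\]
The critic solves
\begin{equation}\label{eq:critic}
\min_{\theta_h\in\Ccal_h,\ q_h\in\Qcal}U_1(s_1)
\quad\text{subject to}\quad
\Big\|\Lambda_h(q_h-\theta_h)-\sum_{i=1}^n\phi_h^iU_{h+1}(s_{h+1}^i)\Big\|_{\Lambda_h^{-1}}\le\beta\quad(h\in[H]).
\end{equation}
This is a convex program in $2dH$ variables. Like the constrained likelihood step, it needs access to the parameter sets, for example through a separation oracle. We assume that both programs are solved exactly.

\begin{algorithm}[H]
\caption{DCPAC: Pessimistic Actor-Critic}\label{alg:ac}
\begin{algorithmic}[1]
\REQUIRE Dataset $\Dcal$, the output of Algorithm \ref{alg:mle}, and $\beta$. Set $\eta=H^{-1}\sqrt{8\log(A)/n}$ and $\nu_h^1=0$.
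\FOR{$t=1,\dots,n$}
\STATE Set $\pi_h^t=\pi_{\nu_h^t}$ for all $h$.
\STATE Solve \eqref{eq:critic} for $\pi^t$ to get $(\theta_h^t,q_h^t)_h$. If it is infeasible, take $q_h^t=0$.
\STATE Set $\nu_h^{t+1}=\nu_h^t+\eta q_h^t$ for all $h$.
\ENDFOR
\STATE \textbf{Output:} the policy $\widetilde\pi$ that draws $t\in[n]$ uniformly and follows $\pi^t$ for the whole episode.
\end{algorithmic}
\end{algorithm}

\subsection{Suboptimality Gap of the Pessimistic Policy}
\begin{assumption}[\textbf{Single-Policy Coverage}]\label{ass:cover}
There are $C\ge1$ and an optimal Markov policy $\pi^*$ such that, for all $h$,
\[
\E_{\pi^*}\big[\phi(s_h,a_h)\phi(s_h,a_h)^\top\big]\preceq C\,\E_b\big[\phi(s_h,a_h)\phi(s_h,a_h)^\top\big].
\]
\end{assumption}

\citet{li2023} assume that $\sum_i\phi_h^i(\phi_h^i)^\top\succeq c^\dagger n\,\E_{\pi^*}[\phi\phi^\top]$ with probability $1-\delta/2$, for a constant $c^\dagger$. Taking expectations gives Assumption \ref{ass:cover} with $C=\max\{1,2/c^\dagger\}$. The algorithm does not need to know $C$.

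Feature coverage does not force the human to take optimal actions often. The next lemma limits how rare those actions can be, and it is the origin of the exponent $\rho$.

\begin{lemma}[\textbf{Probability of an Optimal Action}]\label{lem:rare}
If $a^*$ maximizes $Q_h^*(s,\cdot)$, then $\pi_{b,h}(a^*\mid s)\ge1/\omega_h$, where
\[
\omega_h=A\exp\big(\rho(H-h+1)+(1-\gamma)H^2/2\big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:rare}.
\end{proof}

\begin{theorem}[\textbf{Suboptimality Gap for DCPAC}]\label{thm:upper}
Let Assumptions \ref{ass:linear}, \ref{ass:anchor} and \ref{ass:cover} hold. Take $\beta=c_\beta H\sqrt{d\iota}$ for a sufficiently large absolute constant $c_\beta$, and put $\varepsilon_n=\sqrt{Cd\iota/n}$. For every $n\ge1$, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] For any $\gamma\in[0,1]$, we have $\SubOpt(\widetilde\pi)\lesssim\min\big\{\sqrt{Ae^H},\,H^3\sqrt{\Kcal}\big\}\,\varepsilon_n$.
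\item[(ii)] If $\gamma=1$, then $\SubOpt(\widetilde\pi)\lesssim H\sqrt{Ae^{\rho H}}\,\varepsilon_n$.
\item[(iii)] If $\gamma=1$ and, for each $h$, the law of $(s_h,a_h)$ under $\pi^*$ has density at most $C$ with respect to its law under $\pi_b$, then $\SubOpt(\widetilde\pi)\lesssim H^2\varepsilon_n$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\paragraph{Remark.}
The two terms of $\Kcal$ have different causes. The term $Ae^{\rho B}$ pays for optimal actions that the human avoids because the human would handle their consequences badly. The term $A(1-\gamma)^2e^B$ pays for the level of the values, which matters when the human discounts and the learner does not. Part (iii) shows that for $\gamma=1$ the exponential disappears under the stronger, density-ratio form of coverage.

\section{Minimax Lower Bound}
Let $\mathfrak M(C)$ be the class of instances with given $A,d,H,\gamma$ that satisfy Assumptions \ref{ass:linear}, \ref{ass:anchor} and \ref{ass:cover}. A learner may output any randomized, history-dependent policy.

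\begin{theorem}[\textbf{Lower Bounds for Policy and Reward Learning}]\label{thm:lower}
There are absolute constants $c,c'>0$ and $C_0\ge1$ with the following property. Let $A\ge3$, $d\ge22$, $H\ge4$, $\gamma\in[0,1]$ and $C\ge C_0$. Put $\bar C=\min\{C/C_0,e^{\rho B/2}\}$.
\begin{itemize}
\item[(i)] For every $n$ and every learner $\widetilde\pi$, some instance in $\mathfrak M(C)$ has
\[
\E[\SubOpt(\widetilde\pi)]\ge\frac cH\max\Bigg\{\min\bigg\{\frac1H,\sqrt{\frac{\bar CdAe^{\rho B}}n}\bigg\},\ (1-\gamma)\min\bigg\{\frac1H,\sqrt{\frac{\bar CdAe^{B}}n}\bigg\}\Bigg\}.
\]
In particular, the right side is $\gtrsim H^{-1}\sqrt{\bar Cd\Kcal/n}$ when $n\ge H^2\bar CdAe^B$.
\item[(ii)] Let $n\ge c'H^2dAe^B$. Suppose that an estimator $\widehat r$ and a number $\beta_0$ satisfy the following on every instance in $\mathfrak M(C)$: with probability at least $7/8$, we have $|\widehat r_h(s,a)-r_h(s,a)|\le\beta_0\|\phi(s,a)\|_{\Lambda_h^{-1}}$ for all $h,s,a$. Then $\beta_0\ge c\sqrt{Ae^B}$.
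\end{itemize}
Both parts hold even if the transition kernels are given to the learner.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The construction rests on a chain in which one action pays $\rho$ and continues, while the other $A-1$ actions end the episode. An optimal agent earns $\rho$ per step. The human's value stays below $1$ however long the chain is, so the human almost never enters it when an equally good and easier option is available. The features of the entering action are covered elsewhere, at states where the choices carry almost no information.

\paragraph{Remark.}
Take $\delta=1/(2nH)$ in Theorem \ref{thm:upper} to obtain a bound in expectation. For $C_0\le C\le C_0e^{\rho B/2}$ and large $n$, the two theorems then give the minimax rate $\sqrt{Cd\Kcal/n}$, up to logarithms and powers of $H$. For $\gamma=1$ and accuracy $\varepsilon<c/H^2$, the sample complexity in the same sense is $CdAe^{\rho H}/\varepsilon^2$, with
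\[
\begin{array}{c|ccccccc}
A&3&4&5&6&7&8&\ge9\\\hline
\rho&0.463&0.604&0.718&0.815&0.899&0.973&1
\end{array}
\]
The exponent saturates because $\rho_0\ge1$ exactly when $A\ge1+e^2$. The hard instances also satisfy the sample form of coverage used by \citet{li2023} once $n\gtrsim H^2\bar Cd\log(dH/\delta)$, as shown in Step (3) of Appendix \ref{app:lower}.

\section{Conclusion}
We have identified the exponential cost of learning a policy from dynamic choices in a linear MDP under single-policy feature coverage. The dependence on $n$, $d$ and $A$ is tight up to logarithms, and the exponential factor is tight for every discount factor. We have not matched the powers of $H$: the gap is at most $H^4$ in general, at most $H^2$ when $\gamma=1$, and at most $H$ when also $A\ge9$. The dependence on $C$ is matched only up to order $e^{\rho B/2}$. The exponent $\rho$ is derived for the Bellman equation \eqref{eq:ddc}. We do not treat its entropy-regularized variant or kernel classes.

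\appendix

\section{Proof for Theorem \ref{thm:mle}}\label{app:mle}
We first relate value errors to Hellinger distance at a single state. Fix $h$ and $\theta\in\Theta_h$, and define
\[
\Delta(s,a)=\phi(s,a)\cdot(\theta-\theta_h^b),\qquad
\ell(s,a)=\log\frac{\pi_\theta(a\mid s)}{\pi_{b,h}(a\mid s)},\qquad
\psi(s)=\log\frac{\sum_ae^{\phi(s,a)\cdot\theta}}{\sum_ae^{Q_h^b(s,a)}}.
\]
Then $\Delta=\ell+\psi$. Also define
\[
\bar\ell(s)=\langle\hpi_h(\cdot\mid s),\ell(s,\cdot)\rangle,\qquad
\xi_h(s)=\langle\hpi_h(\cdot\mid s)-\pi_{b,h}(\cdot\mid s),Q_h^b(s,\cdot)\rangle,
\]
so that
\begin{equation}\label{eq:Verr}
\phi(s,\hpi_h)\cdot\theta-V_h^b(s)=\psi(s)+\bar\ell(s)+\xi_h(s).
\end{equation}

\begin{lemma}\label{lem:point}
Write $D=D_{h,\theta}(s)$ and $\widehat D=D_{h,\widehat\theta_h}(s)$. Then
\begin{gather*}
|\psi(s)|\le2\sqrt{\kappa_h}\,D,\qquad
\sum_a\pi_{b,h}(a\mid s)\ell(s,a)^2\le16B_h^2D^2,\\
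|\xi_h(s)|\le B_h\widehat D,\qquad
|\bar\ell(s)|\le4B_hD+2B_h\widehat D.
\end{gather*}
\end{lemma}
\begin{proof}
Let $p=\pi_{b,h}(\cdot\mid s)$ and $p'=\pi_\theta(\cdot\mid s)$. Since $\Delta(s,a_0)=0$, we have $\psi(s)=-\ell(s,a_0)$. Both $p(a_0)$ and $p'(a_0)$ are at least $1/\kappa_h$. The mean value theorem gives
\[
|\psi(s)|=2\big|\log\sqrt{p'(a_0)}-\log\sqrt{p(a_0)}\big|\le2\sqrt{\kappa_h}\,D.
\]

Next, $|\Delta|$ and $|\psi|$ are at most $B_h$, so $|\ell|\le2B_h$. For $x\ge-B_h$ we have $|x|\le(1+B_h)|e^x-1|$. Indeed, $e^x-1\ge x$ for $x\ge0$, and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$. Taking $x=\ell/2$ and using $B_h\ge1$ gives $|\ell|\le4B_h|e^{\ell/2}-1|$. The second claim follows because $\sum_ap(a)(e^{\ell(s,a)/2}-1)^2=D^2$.

Finally, Cauchy--Schwarz gives $\|\hpi_h(\cdot\mid s)-p\|_1\le2\widehat D$. Hence every $f\in\R^A$ satisfies
\[
|\langle\hpi_h(\cdot\mid s)-p,f\rangle|\le\widehat D\,(\max f-\min f).
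\]
Apply this to $Q_h^b(s,\cdot)$ and to $\ell(s,\cdot)$, whose ranges have length at most $B_h$ and $2B_h$. Together with $|\langle p,\ell(s,\cdot)\rangle|\le4B_hD$, this proves the last two claims.
\end{proof}

We now use the standard exponential moment argument for maximum likelihood \citep[see][]{zhang2006}. Fix $h$ and $\theta$, and let $Z=\exp((L_h(\theta)-L_h(\theta_h^b))/2)$. Then
\[
\E\big[Z\mid s_h^1,\dots,s_h^n\big]=\prod_i\big(1-\tfrac12D_{h,\theta}(s_h^i)^2\big),\qquad
\E[Z]=\big(1-\tfrac12\E_b[D_{h,\theta}(s_h)^2]\big)^n .
\]
Let $S(\theta)$ denote either $\sum_iD_{h,\theta}(s_h^i)^2$ or $n\E_b[D_{h,\theta}(s_h)^2]$. In both cases $\E[Ze^{S(\theta)/2}]\le1$. By Markov's inequality, $S(\theta)\le L_h(\theta_h^b)-L_h(\theta)+2x$ except with probability $e^{-x}$.

Take a union bound over both choices of $S$, all $h$, and a $1/n$-net of $\Theta_h$ of size at most $(1+2Rn)^d$. Moving $\theta$ by $1/n$ changes each $\log\pi_\theta(a\mid s)$ by at most $2/n$. It therefore changes $L_h$ by at most $2$. Since $D^2=2-2\sum_a\sqrt{p(a)p'(a)}$, it changes $S$ by at most $2n(e^{1/n}-1)\le4$. Thus, with probability at least $1-\delta/2$,
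\[
0\le S(\theta)\le L_h(\theta_h^b)-L_h(\theta)+\alpha\qquad\text{for all }h\text{ and }\theta\in\Theta_h .
\]
The choice $\theta=\widehat\theta_h$ shows that $\theta_h^b\in\Ccal_h$. For $\theta\in\Ccal_h$ the right side is at most $2\alpha$. The last claim of the theorem follows from $\Delta^2\le2\ell^2+2\psi^2$, Lemma \ref{lem:point} and $B_h^2\lesssim\kappa_h$. \qed

\section{Proof for Theorem \ref{thm:reward}}\label{app:reward}
Work on the events of Theorem \ref{thm:mle} and Lemma \ref{lem:conc}. We use the decomposition of \citet{li2023}. By \eqref{eq:ddc},
\begin{align*}
\Lambda_h(\widehat w_h-w_h)={}&-w_h+\sum_i\phi_h^i\big(\phi_h^i\cdot(\widehat\theta_h-\theta_h^b)\big)-\gamma\sum_i\phi_h^i\,(\widehat V_{h+1}-V_{h+1}^b)(s_{h+1}^i)\\
&-\gamma\sum_i\phi_h^i\big(V_{h+1}^b(s_{h+1}^i)-\P_hV_{h+1}^b(s_h^i,a_h^i)\big).
\end{align*}
We bound the four terms in the norm $\|\cdot\|_{\Lambda_h^{-1}}$. The first is at most $\sqrt d$. The last is $O(B\sqrt{d\iota})$ by Lemma \ref{lem:conc}(a).

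For the second term, Theorem \ref{thm:mle} and Lemma \ref{lem:conc}(b) with $M=B$ give $\sum_i(\phi_h^i\cdot(\widehat\theta_h-\theta_h^b))^2\lesssim\kappa_1d\iota$. The third term vanishes if $h=H$. For $h<H$, \eqref{eq:Verr} and Lemma \ref{lem:point} give $|\widehat V_{h+1}-V_{h+1}^b|\lesssim\sqrt{\kappa_1}\,D_{h+1,\widehat\theta_{h+1}}$. By Theorem \ref{thm:mle}, its sum of squares over the sample is $O(\kappa_1d\iota)$. Lemma \ref{lem:proj} now bounds both middle terms by $O(\sqrt{\kappa_1d\iota})$.

Hence $\|\widehat w_h-w_h\|_{\Lambda_h}\lesssim\sqrt{Ae^Bd\iota}$, and Cauchy--Schwarz completes the proof. \qed

\section{Proof for Policy Learning}
\subsection{Proof for Lemma \ref{lem:rare}}\label{app:rare}
We first show that every $x\in\R^A$ satisfies
\begin{equation}\label{eq:lambert}
\max_ax_a-\frac{\sum_ax_ae^{x_a}}{\sum_ae^{x_a}}\le\rho_0 .
\end{equation}
With $y_a=\max_{a'}x_{a'}-x_a$, this is equivalent to $\sum_a(y_a-\rho_0)e^{-y_a}\le0$. One maximizing action contributes $-\rho_0$. Every other action contributes at most $\max_y(y-\rho_0)e^{-y}=e^{-1-\rho_0}$. Since $(A-1)e^{-1-\rho_0}=\rho_0$, \eqref{eq:lambert} follows.

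Rewards are nonnegative, so $Q_h^*\ge Q_h^b$ by backward induction. Let $G_h=\sup_{s,a}(Q_h^*-Q_h^b)(s,a)$, so that $G_H=0$. By \eqref{eq:lambert}, $V_h^*-V_h^b\le G_h+\rho_0$. For $h<H$ this gives
\[
G_h\le\sup_s\big(V_{h+1}^*-\gamma V_{h+1}^b\big)(s)\le G_{h+1}+\rho_0+(1-\gamma)(H-h).
\]
Therefore $G_h\le\rho_0(H-h)+(1-\gamma)H^2/2$. For any action $a$,
\[
Q_h^b(s,a)\le Q_h^*(s,a)\le Q_h^*(s,a^*)\le Q_h^b(s,a^*)+G_h .
\]
We also have $Q_h^b(s,a)-Q_h^b(s,a^*)\le H-h+1$. Thus $1/\pi_{b,h}(a^*\mid s)\le A\exp(\min\{G_h,H-h+1\})\le\omega_h$. \qed

\subsection{Proof for Theorem \ref{thm:upper}}\label{app:upper}
Work on the events of Theorem \ref{thm:mle} and Lemma \ref{lem:conc}, and write $\E_*=\E_{\pi^*}$. In Steps (1)--(4) we fix an iteration $t$ and drop it from the notation. The actor's parameters satisfy $\|\nu_h\|_2\le n\eta R\le3nAR$. Hence the functions $U_h$ and $V_h^\pi-\gamma V_h^b$ belong to the class $\Ucal$ of Lemma \ref{lem:conc}.

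\paragraph{Step (1): Pessimism.}
We show that $(\theta_h^b,q_h^\pi)_h$ is feasible for \eqref{eq:critic}. Put $U_h^\circ=V_h^\pi-\gamma V_h^b$ and $\xi_{H+1}=0$. At these parameters $U_h=U_h^\circ-\gamma\xi_h$. The vector $u=q_h^\pi-\theta_h^b$ satisfies $\phi\cdot u=\P_hU_{h+1}^\circ$ and $\|u\|_2\le2R$. Therefore
\[
\Lambda_hu-\sum_i\phi_h^iU_{h+1}(s_{h+1}^i)
=u+\sum_i\phi_h^i\big(\P_hU_{h+1}^\circ(s_h^i,a_h^i)-U_{h+1}^\circ(s_{h+1}^i)\big)+\gamma\sum_i\phi_h^i\xi_{h+1}(s_{h+1}^i).
\]
Each term on the right has $\Lambda_h^{-1}$-norm $O(H\sqrt{d\iota})$. For the second this is Lemma \ref{lem:conc}(a). For the third it follows from Lemma \ref{lem:proj}, because $\sum_i\xi_{h+1}(s_{h+1}^i)^2\le2H^2\alpha$ by Lemma \ref{lem:point} and Theorem \ref{thm:mle}. The point is thus feasible when $c_\beta$ is large enough.

From now on, $(\theta_h,q_h)_h$ and $U_h$ refer to the minimizer. It satisfies
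\begin{equation}\label{eq:pess}
U_1(s_1)\le V_1^\pi(s_1)-\gamma V_1^b(s_1)+|\xi_1(s_1)|,\qquad|\xi_1(s_1)|\le H\sqrt{2\alpha/n}\lesssim H\varepsilon_n .
\end{equation}

\paragraph{Step (2): The transition error.}
We have $|U_{h+1}|\le H$ and $U_{h+1}(\partial)=0$. Applying Assumption \ref{ass:linear} to its positive and negative parts gives $\P_hU_{h+1}=\phi\cdot u_h$ with $\|u_h\|_2\le2R$, where $u_H=0$. Let $\zeta_h=q_h-\theta_h-u_h$. Then $\|\zeta_h\|_2\le4R$, $|\phi\cdot\zeta_h|\le2H$, and
\[
\Lambda_h\zeta_h=\Big[\Lambda_h(q_h-\theta_h)-\sum_i\phi_h^iU_{h+1}(s_{h+1}^i)\Big]+\sum_i\phi_h^i\big(U_{h+1}(s_{h+1}^i)-\P_hU_{h+1}(s_h^i,a_h^i)\big)-u_h .
\]
The constraint in \eqref{eq:critic} and Lemma \ref{lem:conc}(a) give $\|\zeta_h\|_{\Lambda_h}\lesssim H\sqrt{d\iota}$. Lemma \ref{lem:conc}(b) then gives $\E_b[(\phi(s_h,a_h)\cdot\zeta_h)^2]\lesssim H^2d\iota/n$. By Assumption \ref{ass:cover},
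\begin{equation}\label{eq:trans}
\E_*|\phi(s_h,a_h)\cdot\zeta_h|\lesssim H\varepsilon_n .
\end{equation}

\paragraph{Step (3): The choice error.}
Feature coverage also controls nonlinear functions of the state. Let $f\ge0$ be bounded with $f(\partial)=0$, and let $h\ge2$. Since $\P_{h-1}f$ is linear in $\phi$, Assumption \ref{ass:cover} and Jensen's inequality give
\[
\E_*[f(s_h)]=\E_*[\P_{h-1}f(s_{h-1},a_{h-1})]\le\sqrt{C\,\E_b[(\P_{h-1}f(s_{h-1},a_{h-1}))^2]}\le\sqrt{C\,\E_b[f(s_h)^2]}.
\]
The resulting inequality is trivial for $h=1$. As $D_{h,\theta}(\partial)=0$, Theorem \ref{thm:mle} yields
\begin{equation}\label{eq:transfer}
\E_*[D_{h,\theta}(s_h)]\lesssim\varepsilon_n\qquad\text{for all }\theta\in\Ccal_h .
\end{equation}

Let $\widetilde g_h(s,a)=\phi(s,a)\cdot\theta_h-\gamma\phi(s,\hpi_h)\cdot\theta_h$ and $E_h=\E_*|(\widetilde g_h-g_h)(s_h,a_h)|$. Use the notation of Appendix \ref{app:mle} with $\theta=\theta_h$. By \eqref{eq:Verr},
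\begin{equation}\label{eq:two}
\widetilde g_h-g_h=\Delta-\gamma\psi-\gamma(\bar\ell+\xi_h)=\ell+(1-\gamma)\psi-\gamma(\bar\ell+\xi_h).
\end{equation}
Lemma \ref{lem:point} and \eqref{eq:transfer} give $\E_*|\psi|\lesssim\sqrt{\kappa_h}\,\varepsilon_n$ and $\E_*|\bar\ell+\xi_h|\lesssim B_h\varepsilon_n$. The function $\Delta$ is linear in $\phi$, so Assumption \ref{ass:cover} and Theorem \ref{thm:mle} give $\E_*|\Delta|\lesssim\sqrt{\kappa_h}\,\varepsilon_n$.

Under $\pi^*$, the action $a_h$ almost surely maximizes $Q_h^*(s_h,\cdot)$. Lemmas \ref{lem:rare} and \ref{lem:point} then give $|\ell(s_h,a_h)|\le4B_h\sqrt{\omega_h}\,D_{h,\theta_h}(s_h)$. By \eqref{eq:transfer}, $\E_*|\ell|\lesssim H\sqrt{\omega_h}\,\varepsilon_n$. The two expressions in \eqref{eq:two} therefore yield
\begin{equation}\label{eq:choice}
E_h\lesssim\min\big\{\sqrt{\kappa_h},\ H\sqrt{\omega_h}+(1-\gamma)\sqrt{\kappa_h}\big\}\,\varepsilon_n .
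\end{equation}

\paragraph{Step (4): Value decomposition.}
The definitions of $\zeta_h$, $U_h$ and $\widetilde g_h$ give
\[
\big(\phi(s,a)-\phi(s,\pi_h)\big)\cdot q_h=\widetilde g_h(s,a)+\phi(s,a)\cdot\zeta_h+\P_hU_{h+1}(s,a)-U_h(s).
\]
Take $\E_*$ and sum over $h$. The last two terms telescope, so
\[
\mathrm{Reg}:=\sum_h\E_*\big[(\phi(s_h,\pi_h^*)-\phi(s_h,\pi_h))\cdot q_h\big]=\sum_h\E_*\big[(\widetilde g_h+\phi\cdot\zeta_h)(s_h,a_h)\big]-U_1(s_1).
\]
Combining this with \eqref{eq:shaping} for $\pi^*$, \eqref{eq:pess} and \eqref{eq:trans}, we obtain
\begin{equation}\label{eq:decomp}
\SubOpt(\pi)\le\sum_h\E_*[g_h(s_h,a_h)]-U_1(s_1)+|\xi_1(s_1)|\le\mathrm{Reg}+\sum_hE_h+O(H^2\varepsilon_n).
\end{equation}

\paragraph{Step (5): Averaging.}
At each $(h,s)$ the actor runs exponential weights on the gains $\phi(s,\cdot)\cdot q_h^t\in[0,H]$. By Lemma \ref{lem:hedge}, the average of $\mathrm{Reg}$ over $t$ is at most $H^2\sqrt{\log(A)/(2n)}\le H^2\varepsilon_n$. Averaging \eqref{eq:decomp} and using \eqref{eq:choice} gives
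\begin{equation}\label{eq:master}
\SubOpt(\widetilde\pi)\lesssim\Big(H^2+\sum_{h=1}^H\min\big\{\sqrt{\kappa_h},\ H\sqrt{\omega_h}+(1-\gamma)\sqrt{\kappa_h}\big\}\Big)\varepsilon_n .
\end{equation}

For (i), note that $\kappa_h\le Ae^{H-h+1}$ and $H^2\lesssim e^{H/2}$. Summing a geometric series bounds the bracket in \eqref{eq:master} by $O(\sqrt{Ae^H})$. For the bound in terms of $\Kcal$ there are two cases. If $(1-\gamma)H^2\ge1$, then
\[
\sum_h\sqrt{\kappa_h}\le H\sqrt{Ae^B}\le H^3(1-\gamma)\sqrt{Ae^B}\le H^3\sqrt\Kcal.
\]
If $(1-\gamma)H^2<1$, then $B\ge H-(1-\gamma)H^2/2\ge H-1/2$. Hence $\omega_h\le e\cdot Ae^{\rho B}$, and the bracket is $O(H^2\sqrt\Kcal)$.

For (ii), we have $\omega_h=Ae^{\rho(H-h+1)}$ and $\rho>1/4$. The bracket is at most $H^2+H\sum_h\sqrt{\omega_h}\lesssim H\sqrt{Ae^{\rho H}}$.

For (iii), the density bound, Lemma \ref{lem:point} and Theorem \ref{thm:mle} give $\E_*|\ell|\le\sqrt{C\,\E_b[\ell^2]}\lesssim H\varepsilon_n$. The second expression in \eqref{eq:two} then gives $E_h\lesssim H\varepsilon_n$. Use this in \eqref{eq:decomp} in place of \eqref{eq:choice}. \qed

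\section{Proof for Theorem \ref{thm:lower}}\label{app:lower}
We apply Assouad's hypercube method to two families of instances. Family I gives the term $Ae^{\rho B}$, and Family II gives the term $A(1-\gamma)^2e^B$.

\paragraph{The instances.}
Put
\[
m=\min\{H,\lceil B^2\rceil+3\}\ge4,\qquad\lambda=m^{-2},\qquad k=\lfloor d/22\rfloor,\qquad N=\lfloor(A-1)/2\rfloor .
\]
Let $\tau\in(0,1/4]$ be a parameter to be chosen later, and note that $\tau<\rho$. The instances are indexed by $\sigma\in\{0,1\}^k$. For $i=(j,l)$ in $\mathcal I=[k]\times\{0,1\}$, let $t_i=\mathbf 1\{\sigma_j=l\}$. Set $p_0=(1+\rho)/4$ in Family I and $p_0=1/2$ in Family II, and let
\[
p_1=p_0+(\log\bar C)/B\le p_0+\rho/2\le1 .
\]

Each state-action pair either is \emph{null} or carries a \emph{label}. A null pair has feature $0$, reward $0$ and next state $\partial$. A label determines the reward and the next state as follows.
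\begin{center}
\begin{tabular}{lll}
label & reward & next state\\\hline
$\lab R$ & $0$ & $f$ with probability $\lambda$, otherwise $x$\\
$\lab S$ and $\lab S_i$ & $1$ and $1-\tau t_i$ & $x$\\
$\lab S'$ & $1$ & $y'$ with probability $\lambda$, otherwise $x$\\
$\lab T$ and $\lab T_i$ & $\rho$ and $\rho-\tau t_i$ & $y$\\
$\lab E$ & $1$ & $y$ with probability $1/2$, otherwise a uniform test state\\
$\lab L$ & $0$ & $x$ with probability $p_1$, otherwise $\partial$\\
$\lab M$ & $\rho-\tau/2$ & $x$ with probability $\rho$, otherwise $\partial$\\
$\lab K_i$ & $\gamma\tau t_i$ & $z_i$
\end{tabular}
\end{center}
These rewards apply at steps $h\le m$, and later rewards are $0$. These transitions apply at steps $h<m$, and later transitions go to $\partial$. The labeled actions at each state are listed below. All other actions, always including $a_0$, are null.
\begin{center}
\begin{tabular}{ll}
state & labeled actions\\\hline
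$s_1$ & $A-1$ copies of $\lab R$\\
$x$ (easy chain) & $N$ copies each of $\lab S$ and $\lab S'$\\
$y$ (hard chain) & one copy of $\lab T$\\
$y'$ & $A-1$ copies of $\lab T$\\
$f$ (fork) & $N$ copies each of $\lab E$ and $\lab L$\\
$z_i$, $i\in\mathcal I$ & $A-1$ copies of $\lab S_i$\\
$o_i$, $i\in\mathcal I$ (Family I only) & one copy of $\lab T_i$ and $A-2$ copies of $\lab M$\\
$o_j$, $j\in[k]$ (Family II only) & $N$ copies each of $\lab K_{(j,0)}$ and $\lab K_{(j,1)}$
\end{tabular}
\end{center}
In Family I the \emph{test states} are the $4k$ states $o_i$ and $z_i$. In Family II they are the $k$ states $o_j$. Test states can be reached only at step $3$. In Family II the states $z_i$ can be reached only at step $4$.

We use $4k+7\le d$ orthonormal vectors: one vector $e_{\lab X}$ for each $\lab X\in\{\lab R,\lab S,\lab S',\lab T,\lab E,\lab L,\lab M\}\cup\{\lab K_i\}_{i\in\mathcal I}$, and one vector $e_i$ for each $i\in\mathcal I$. The features are
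\[
\phi(\lab X)=e_{\lab X}/\sqrt2,\qquad\phi(\lab S_i)=(e_{\lab S}+e_i)/\sqrt2,\qquad\phi(\lab T_i)=(e_{\lab T}+e_i)/\sqrt2 .
\]
The rewards lie in $[0,1]$. Both $r_h$ and $\P_hV$, for $V:\Scal\to[0,1]$ with $V(\partial)=0$, are linear in $\phi$ with coefficients of absolute value at most $\sqrt2$. Their coefficient vectors have squared norm at most $2(4k+7)\le d$. Thus Assumptions \ref{ass:linear} and \ref{ass:anchor} hold. The features and transitions do not depend on $\sigma$. Action values depend only on the step and the label, so we write $Q_h^b(\lab X)$ and $Q_h^*(\lab X)$.

\paragraph{Step (1): The human's values.}
On the hard chain, $V_h^b(y)\le1$ for all $h$. Indeed, suppose $V_{h+1}^b(y)\le1$. Then $q=Q_h^b(\lab T)\le1+\rho$, and
\[
V_h^b(y)=\frac{qe^q}{e^q+A-1}\le\frac{(1+\rho)e^{1+\rho}}{e^{1+\rho}+A-1}\le1,
\]
because $\rho e^{1+\rho}\le A-1$. In particular, $Q_h^b(\lab T_i)\le Q_h^b(\lab T)\le2$.

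On the easy chain, we claim that
\begin{equation}\label{eq:easy}
V_h^b(x)=B+O(1)\quad(2\le h\le5),\qquad\Pr\nolimits_{\pi_b}(s_h=x)\gtrsim1\quad(2\le h\le m).
\end{equation}
Let $b(j)=\sum_{l=0}^{j-1}\gamma^l$. We have $b(j)\ge\min\{j,B\}/2$. To see this, use $b(j)\ge j\gamma^j$ if $\gamma^j\ge1/2$, and $b(j)\ge(1-\gamma^j)B$ otherwise. We also have $b(m)\ge B-1$. This is clear if $m=H$. If $m<H$, then $B-b(m)\le\gamma^mB\le b(m)B/m\le B^2/m\le1$.

For $2\le h\le m$, put $v_h=V_h^b(x)$ and $\underline q_h=\min\{Q_h^b(\lab S),Q_h^b(\lab S')\}\ge1$, with $v_{m+1}=0$. The two action values differ by at most $\lambda m=1/m$. There are at most two null actions at $x$, so their total probability is at most $e^{-\underline q_h}\le1/e$. Hence
\begin{equation}\label{eq:rec}
\min\{v_h,\underline q_h\}\ge\underline q_h(1-e^{-\underline q_h})\ge1+\gamma v_{h+1}-\frac1m-\underline q_he^{-\underline q_h}\ge\frac13+\gamma v_{h+1}.
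\end{equation}
By induction, $\underline q_h\ge b(m-h+1)/3\ge\min\{m-h+1,B\}/6$. Since $m\le B^2+4$,
\[
\sum_he^{-\underline q_h}\le\sum_h\underline q_he^{-\underline q_h}\le\sum_he^{-\underline q_h/2}\le\sum_{j\ge1}e^{-j/12}+me^{-B/12}=O(1).
\]
Iterating the middle bound in \eqref{eq:rec} now gives $v_h\ge b(m-h+1)-O(1)$. Together with $v_h\le B$, this proves the first claim in \eqref{eq:easy}. The second follows from $\Pr_{\pi_b}(s_h=x)\ge\frac23(1-\lambda)^m\prod_{l=2}^m(1-e^{-\underline q_l})\gtrsim1$.

Multiplying a number in $[0,B]$ by $\gamma$ changes it by at most $(1-\gamma)B\le1$. Define $F(q)=q/(1+(A-1)e^q)$, which lies in $[0,1]$ for $q\ge0$. For $h\in\{3,4\}$, \eqref{eq:easy} gives
\begin{equation}\label{eq:vals}
\begin{gathered}
Q_h^b(\lab S_i)=B+O(1),\qquad V_h^b(z_i)=Q_h^b(\lab S_i)-F(Q_h^b(\lab S_i))=B+O(1),\\
Q_3^b(\lab M)=\rho B+O(1),\qquad Q_3^b(\lab K_i)=\gamma Q_4^b(\lab S)-\gamma F\big(Q_4^b(\lab S)-\tau t_i\big)=B+O(1).
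\end{gathered}
\end{equation}
In Family I, the human at $o_i$ fails to choose $\lab M$ with probability at most $(1+e^2)e^{-Q_3^b(\lab M)}$. Hence $V_3^b(o_i)=\rho B+O(1)$. In Family II, the null actions at $o_j$ have probability $O(e^{-B})$, so $V_3^b(o_j)=B+O(1)$. In both families, therefore,
\[
Q_2^b(\lab E)=p_0B+O(1),\qquad Q_2^b(\lab L)=p_1B+O(1)=Q_2^b(\lab E)+\log\bar C+O(1).
\]
It follows that
\begin{equation}\label{eq:enter}
\Pr\nolimits_{\pi_b}(\lab E\text{ is played at step }2)\asymp\lambda/\bar C .
\end{equation}

Flipping $\sigma_j$ exchanges $t_{(j,0)}$ and $t_{(j,1)}$. This leaves the average of $V_3^b$ over the test states unchanged. Consequently the human's choice probabilities at $s_1$ in step $1$ and at $f$ in step $2$ do not depend on $\sigma$. The same is true at $x$, $y$ and $y'$ in every step.

\paragraph{Step (2): The optimal policy.}
For $h\le m$ we have $V_h^*(x)=Q_h^*(\lab S)=m-h+1$ and $V_h^*(y)=\rho(m-h+1)$. Therefore
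\[
Q_3^*(\lab T_i)=\rho(m-2)-\tau t_i,\qquad Q_3^*(\lab M)=\rho(m-2)-\tau/2,\qquad Q_3^*(\lab K_i)=m-3-(1-\gamma)\tau t_i .
\]
In Family I, the best label at $o_{(j,1)}$ is $\lab T_{(j,1)}$ if $\sigma_j=0$ and $\lab M$ if $\sigma_j=1$. Any other choice loses at least $\mu:=\tau/2$. In Family II, the label $\lab K_{(j,1-\sigma_j)}$ is optimal at $o_j$. Any other choice loses at least $\mu:=(1-\gamma)\tau$. Averaging over the test states gives, in both families,
\begin{equation}\label{eq:fork}
Q_2^*(\lab E)\ge\tfrac12+(p_0+\rho/2)(m-2)\ge\tfrac12+p_1(m-2)=\tfrac12+Q_2^*(\lab L).
\end{equation}
Thus there is an optimal policy $\pi^*$ that plays $\lab R$ at $s_1$, $\lab E$ at $f$, $\lab S$ at $x$, $\lab T$ at $y$, $\lab S_i$ at $z_i$, and a best label at each state $o$.

\paragraph{Step (3): Coverage.}
The table lists the labels that $\pi^*$ can play, except $\lab T_i$, with their probabilities at each indicated step.
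\begin{center}
\begin{tabular}{llll}
label & steps & under $\pi^*$ & under $\pi_b$\\\hline
$\lab R$ & $1$ & $1$ & $\gtrsim1$\\
$\lab S$ & $2,\dots,m$ & $\le1$ & $\gtrsim1$\\
$\lab T$ & $3,\dots,m$ & $\le\lambda$ & $\gtrsim\lambda$\\
$\lab E$ & $2$ & $\lambda$ & $\gtrsim\lambda/\bar C$\\
$\lab M$ (Family I) & $3$ & $\le\lambda$ & $\gtrsim\lambda/\bar C$\\
$\lab K_i$ (Family II) & $3$ & $\le\lambda/k$ & $\gtrsim\lambda/(k\bar C)$\\
$\lab S_i$ & $3$ (Family I), $4$ (Family II) & $\le\lambda/k$ & $\gtrsim\lambda/(k\bar C)$
\end{tabular}
\end{center}
The row for $\lab S$ follows from \eqref{eq:easy}, since $\lab S$ and $\lab S'$ each have probability $\gtrsim1$ at $x$. For the same reason, the human is at $y'$ with probability $\gtrsim\lambda$ at each step $3,\dots,m$, and there plays $\lab T$ with probability at least $2/3$. The last four rows follow from \eqref{eq:enter}. Here we use that $\lab M$, $\lab K_i$ and $\lab S_i$ each have probability $\gtrsim1$ where they are offered, by \eqref{eq:vals} and $Q_3^b(\lab T_i)\le2$.

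It remains to cover $\lab T_i$ at step $3$ in Family I, where $\pi^*$ plays it with probability at most $\lambda/k$. Since $\phi(\lab T_i)=\phi(\lab S_i)-\phi(\lab S)+\phi(\lab T)$, every $\zeta\in\R^d$ satisfies
\[
\frac\lambda k\sum_{i\in\mathcal I}(\phi(\lab T_i)\cdot\zeta)^2\le\frac{3\lambda}k\sum_{i\in\mathcal I}(\phi(\lab S_i)\cdot\zeta)^2+6\lambda(\phi(\lab S)\cdot\zeta)^2+6\lambda(\phi(\lab T)\cdot\zeta)^2\lesssim\bar C\,\E_b\big[(\phi(s_3,a_3)\cdot\zeta)^2\big].
\]
After step $m$ all visited features vanish. So Assumption \ref{ass:cover} holds with coefficient $C_0\bar C\le C$ for an absolute constant $C_0$, and every instance lies in $\mathfrak M(C)$.

This argument used only the $O(H+d)$ lower bounds in the last column, each of order at least $\lambda/(k\bar C)$. Suppose $n$ exceeds a large constant times $H^2\bar Cd\log(dH/\delta)$. By the Chernoff bound, with probability $1-\delta/2$ all the corresponding empirical frequencies are at least half their means. The sample form of coverage then holds with $c^\dagger=1/(2C)$.

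\paragraph{Step (4): Information.}
Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Suppose the logits of a softmax law $p$ change by a vector $\chi$ with $\|\chi\|_\infty\le1$, up to an additive constant. The new law $p'$ satisfies
\[
\mathrm{KL}(p\,\|\,p')=\log\E_p[e^{\chi}]-\E_p[\chi]\le\E_p[\chi^2],
\]
because $e^v\le1+v+v^2$ for $|v|\le1$. By Step (1), the human's choices can differ only at the states $z$ and $o$ whose index involves $j$. We treat these using \eqref{eq:vals}.
\begin{itemize}
\item At $z_i$, we may take $\chi=\pm\tau$ on $a_0$ and $\chi=0$ elsewhere. The divergence is at most $\tau^2$ times the probability of $a_0$, which is $O(\tau^2/(Ae^B))$.
\item At $o_i$ in Family I, $\chi=\pm\tau$ on $\lab T_i$ and $\chi=0$ elsewhere. The divergence is at most $\tau^2e^{2-Q_3^b(\lab M)}/(A-2)\lesssim\tau^2/(Ae^{\rho B})$.
\item At $o_j$ in Family II, the logits change only through $F$. For $q\ge0$ we have $|F'(q)|\le(1+q)e^{-q}/(A-1)$, which is at most $1$ and is $O(e^{-q/2}/A)$. Hence $\|\chi\|_\infty\le1$ and $\|\chi\|_\infty\lesssim\tau e^{-B/2}/A$. The divergence is $O(\tau^2/(Ae^B))$.
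\end{itemize}
Let $\Gamma=Ae^{\rho B}$ in Family I and $\Gamma=Ae^B$ in Family II. There are at most four such states, and by \eqref{eq:enter} each is visited with probability $O(\lambda/(k\bar C))$. By the chain rule, the divergence between the two laws of $\Dcal$ is at most $c_1n\lambda\tau^2/(k\bar C\Gamma)$ for an absolute constant $c_1$. Choose
\begin{equation}\label{eq:tau}
\tau=\min\bigg\{\frac14,\sqrt{\frac{k\bar C\Gamma}{2c_1n\lambda}}\bigg\}.
\end{equation}
By Pinsker's inequality, the total variation distance is then at most $1/2$. So when $\sigma$ is uniform, every estimator of $\sigma_j$ errs with probability at least $1/4$.

\paragraph{Step (5): Proof of part (i).}
The MDP is finite, so every policy is a mixture of deterministic history-dependent policies. We may therefore assume that the learner outputs, possibly at random, a deterministic policy $\pi$. Recall that
\[
\SubOpt(\pi)=\sum_h\E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big],
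\]
and that all terms are nonnegative.

Suppose $\pi$ plays $\lab R$ at $s_1$ and $\lab E$ at $f$. Then it reaches $o_{(j,1)}$ in Family I, or $o_j$ in Family II, along a unique history and with probability at least $\lambda/(8k)$. Let $\widehat\sigma_j$ be the value of $\sigma_j$ for which Step (2) prescribes the label that $\pi$ plays there. If $\pi$ plays a null action, let $\widehat\sigma_j=0$. Step (2) gives
\[
\SubOpt(\pi)\ge\frac{\lambda\mu}{8k}\sum_{j=1}^k\mathbf 1\{\widehat\sigma_j\ne\sigma_j\}.
\]
If $\pi$ deviates at $s_1$ or at $f$, then $\SubOpt(\pi)\ge\lambda/2$ by \eqref{eq:fork}, and the same inequality holds with $\widehat\sigma=0$.

By Step (4), the expected suboptimality averaged over $\sigma$ is at least $\lambda\mu/32$. Since $\lambda\ge H^{-2}$ and $k\ge d/44$, \eqref{eq:tau} gives
\[
\lambda\tau\gtrsim\frac1H\min\bigg\{\frac1H,\sqrt{\frac{\bar Cd\Gamma}n}\bigg\}.
\]
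Recall that $\mu=\tau/2$ in Family I and $\mu=(1-\gamma)\tau$ in Family II. Taking the harder family proves (i).

\paragraph{Step (6): Proof of part (ii).}
Use Family II with $\bar C$ replaced by $1$, and let $i=(1,1)$. For $c'$ large, the minimum in \eqref{eq:tau} is attained by its second term. Let $n_i$ be the number of trajectories that play $\lab S_i$ at step $4$. By Step (3) and the Chernoff bound, for $c'$ large we have $n_i\ge c_2n\lambda/k$ with probability at least $15/16$, where $c_2>0$ is absolute. Moreover, $\Lambda_4\succeq I+n_i\phi(\lab S_i)\phi(\lab S_i)^\top$ gives $\|\phi(\lab S_i)\|_{\Lambda_4^{-1}}^2\le1/n_i$.

Suppose that $\beta_0<(\tau/2)\sqrt{c_2n\lambda/k}$. The reward of $\lab S_i$ is $1-\tau\sigma_1$. Comparing its estimate with $1-\tau/2$ would recover $\sigma_1$ with error probability at most $1/8+1/16<1/4$, contradicting Step (4). Hence $\beta_0\ge(\tau/2)\sqrt{c_2n\lambda/k}\gtrsim\sqrt{Ae^B}$. \qed

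\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:proj}
For every $x\in\R^n$, we have $\|\sum_i\phi_h^ix_i\|_{\Lambda_h^{-1}}\le\|x\|_2$.
\end{lemma}
\begin{proof}
If $\Phi$ has rows $(\phi_h^i)^\top$, then $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$.
\end{proof}

Let $\Ucal$ be the class of functions $s\mapsto\phi(s,\pi_\nu)\cdot q-\gamma\phi(s,\pi_{\nu'})\cdot q'$ with $q,q'\in\Qcal$ and $\|\nu\|_2,\|\nu'\|_2\le3nAR$. Its members are bounded by $H$ in absolute value.

\begin{lemma}[Uniform Concentration]\label{lem:conc}
With probability at least $1-\delta/2$, the following hold.
\begin{itemize}
\item[(a)] For all $h<H$ and $U\in\Ucal$,
\[
\Big\|\sum_i\phi_h^i\big(U(s_{h+1}^i)-\P_hU(s_h^i,a_h^i)\big)\Big\|_{\Lambda_h^{-1}}\lesssim H\sqrt{d\iota}.
\]
For $U=V_{h+1}^b$, the left side is $O(B\sqrt{d\iota})$.
\item[(b)] Let $h\in[H]$ and $M\in\{B,2H\}$. For every $\zeta$ with $\|\zeta\|_2\le4R$ and $\sup|\phi\cdot\zeta|\le M$, the quantities $X=\sum_i(\phi_h^i\cdot\zeta)^2$ and $Y=n\E_b[(\phi(s_h,a_h)\cdot\zeta)^2]$ satisfy $X\lesssim Y+M^2d\iota$ and $Y\lesssim X+M^2d\iota$.
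\end{itemize}
\end{lemma}
\begin{proof}
For (a) we use Theorem 1 of \citet{abbasi2011} in the following form. Let $\phi_i\in\R^d$ be predictable with $\|\phi_i\|_2\le1$, and let $\epsilon_i$ be adapted, conditionally centered and conditionally $\varsigma$-sub-Gaussian. Put $\Lambda=I+\sum_{i\le n}\phi_i\phi_i^\top$. Then, with probability at least $1-e^{-x}$,
\[
\Big\|\sum_{i\le n}\phi_i\epsilon_i\Big\|_{\Lambda^{-1}}^2\le\varsigma^2\big(d\log(1+n)+2x\big).
\]
For a fixed $U$, we apply this by conditioning on the first $i-1$ trajectories and on $(s_h^i,a_h^i)$. We may take $\varsigma=H$ for $U\in\Ucal$ and $\varsigma=B$ for $U=V_{h+1}^b$.

We have $\|\pi_\nu(\cdot\mid s)-\pi_{\nu'}(\cdot\mid s)\|_1\le2\|\nu-\nu'\|_2$. So moving each of the four parameters of $U$ by at most $\epsilon$ changes $U$ by at most $(4H+2)\epsilon$ in supremum norm. Hence $\Ucal$ has a $1/n$-net whose size has logarithm $O(d\iota)$. Take a union bound over the net and over $h$, with total failure probability $\delta/4$. By Lemma \ref{lem:proj}, passing from the net to all of $\Ucal$ adds at most $2/\sqrt n$ to the norm.

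For (b), fix $\zeta$. The variables $Z_i=(\phi_h^i\cdot\zeta)^2/M^2$ are independent and lie in $[0,1]$. Therefore $\E[e^{Z_i}]\le e^{2\E Z_i}$ and $\E[e^{-Z_i}]\le e^{-\E Z_i/2}$. By Markov's inequality,
\[
Y/2-M^2x\le X\le2Y+M^2x
\]
except with probability $2e^{-x}$. The admissible vectors $\zeta$ contain a $1/n$-net of size at most $(1+8Rn)^d$. Passing to the nearest net point changes $X$ and $Y$ by at most $2M$. A union bound over the net, $h$ and $M$, with total failure probability $\delta/4$, completes the proof.
\end{proof}

\begin{lemma}[Exponential Weights]\label{lem:hedge}
Let $x^1,\dots,x^n\in[0,H]^A$ be arbitrary, and let $p^t(a)\propto\exp(\eta\sum_{l<t}x^l(a))$ with $\eta=H^{-1}\sqrt{8\log(A)/n}$. Then every distribution $p$ on $\Acal$ satisfies $\sum_{t=1}^n\langle p-p^t,x^t\rangle\le H\sqrt{n\log(A)/2}$.
\end{lemma}
\begin{proof}
This is Theorem 2.2 of \citet{cbl2006}, applied to the losses $1-x^t/H$.
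\end{proof}

\end{document}
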